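\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf A Second-Moment Proof of Asymptotic Normality for Off-Policy Estimation of Long-Term Average Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mobile health treatment policy is often judged by its long-term average outcome, which has to be estimated from data generated under another policy. Liao, Klasnja and Murphy proposed an estimator built from two nested penalized regressions and showed that it is asymptotically normal. In this paper, we give a short, self-contained proof of their theorem for their entire range of tuning parameters. One second-moment calculation controls every stochastic error term, so no chaining, peeling or exponential inequality is needed. The proof also shows that their geometric contraction assumption on the target policy can be removed.
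\end{abstract}

\section{Introduction}

Mobile health interventions may run for months or years, while the trials used to design them are short and assign treatment at random. Scientists therefore need confidence intervals for the long-term average outcome of a policy that no participant followed. Liao, Klasnja and Murphy (2021), henceforth LKM, provide such intervals. Their main result, Theorem 2, is that a coupled penalized estimator of the average outcome is $\sqrt n$-consistent and asymptotically normal, although the relative value function is estimated nonparametrically.

We prove this theorem from two observations. First, the penalties come from inner products, so every error term that needs uniform control is a random bilinear form. Such a form is bounded by the root sum of squares of its matrix entries, and each entry is a centered sample mean. Second, the last remainder in the expansion involves only one-step differences of the estimated value function along the stationary target chain. Stationarity alone bounds these differences in terms of the Bellman error. There is thus no need to invert the Bellman equation or to assume a mixing rate.

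Section 2 sets out the model, and Section 3 discusses earlier work. Section 4 recalls the estimator. Section 5 states the results and matches the assumptions to those of LKM. Section 6 is a brief discussion. The complete proof is in Supplements A--C.

\section{Distributional Assumptions and Goal}

We observe $n$ i.i.d.\ trajectories $\{S_1,A_1,\dots,S_T,A_T,S_{T+1}\}$, with $T$ fixed and finitely many possible actions. Write $X_t=(S_t,A_t)$ and $Z_t=(X_t,S_{t+1})$. Given the past, $S_{t+1}$ has law $P(\cdot\mid X_t)$. Actions may depend on the whole history. The reward is $R_{t+1}=R(Z_t)$ for a known function $R$.

Fix a Markovian target policy, $\pi$. For a state-action function, $Q$, put
\[
Q(s,\pi)=\sum_a\pi(a\mid s)Q(s,a),\qquad \cP Q(x)=\int Q(s',\pi)\,P(ds'\mid x).
\]
The goal is inference for the long-term average reward, $\eta^\pi$. Together with the relative value function, $Q^\pi$, it solves the Bellman equation
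\begin{equation}\label{bellman}
\eta^\pi+Q^\pi-\cP Q^\pi=\bar R,\qquad\text{where}\quad \bar f(x)=\int f(x,s')\,P(ds'\mid x).
\end{equation}

For functions of a transition, $z=(x,s')$, define
\[
\PP_nf=\frac1{nT}\sum_{i=1}^n\sum_{t=1}^Tf(Z_t^i),\qquad \PP f=\EE\,\PP_nf,\qquad \nu_n=\PP_n-\PP.
\]
Let $\ip fg=\PP(fg)$ and $\ip fg_n=\PP_n(fg)$, with associated norms $\norm\cdot$ and $\norm\cdot_n$. If $g$ depends only on $x$, then $\ip fg=\ip{\bar f}g$. Independence between trajectories and Jensen's inequality within a trajectory give
\begin{equation}\label{variance}
\EE(\nu_nf)^2\le\norm f^2/n.
\end{equation}
We denote the average of the laws of $X_1,\dots,X_T$ by $\bar d_T$.

\section{Related Work}

Coupled estimation of value functions was developed for discounted rewards by Antos et al.\ (2008) and Farahmand et al.\ (2016), who analyze it by empirical process methods. LKM treat the average reward. They first derive a high-probability rate for the Bellman error, and then add a contraction assumption to control a remainder in the expansion of the estimator. Later results for the average reward, such as Liao et al.\ (2022) and Mehrabi and Wager (2024), concern doubly robust estimators and also use mixing conditions. We know of no other proof of LKM's theorem.

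The ingredients of our proof have precedents. The direction functions $e^\pi$ and $q^\pi$, and their use to cancel the penalization bias, are due to LKM, who build on the theory of partially linear models (van de Geer, 2000). Step 1 of Supplement C is a compact version of that idea. Lemma \ref{bilinear} is a two-space form of the effective dimension bound for kernel ridge regression (Zhang, 2002; Caponnetto and De Vito, 2007; Lin et al., 2017), where such bounds are also used to compare empirical and population norms. The volume argument relating entropy to eigenvalues is classical (Carl and Stephani, 1990). The stationarity identity in Step 2 of Supplement C is the usual formula for a Dirichlet form, which Ollivier (2018) and Liu and Olshevsky (2021) apply to temporal difference learning. Our contribution is to show that these elementary tools suffice for the coupled estimator.

\section{Estimator for Off-Policy Evaluation}

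Let $\Q$ and $\G$ be vector spaces of bounded measurable state-action functions. They carry pseudo norms $J_1$ and $J_2$, induced by semi-inner products $J_1(\cdot,\cdot)$ and $J_2(\cdot,\cdot)$. Members of $\Q$ vanish at a reference point, $x^*$. For $\theta=(\eta,Q)\in\Theta=\R\times\Q$, define
\[
D\theta(z)=\eta+Q(x)-Q(s',\pi),\qquad \delta_\theta=R-D\theta.
\]
Thus $D$ is linear, $\delta_\theta$ is the temporal difference error and $\bar\delta_\theta$ is the Bellman error. The projected Bellman error, its estimate and LKM's estimator are
\begin{align}
g_\theta&\in\operatorname*{argmin}_{g\in\G}\ \norm{\bar\delta_\theta-g}^2,\notag\\
\hat g_\theta&\in\operatorname*{argmin}_{g\in\G}\ \norm{\delta_\theta-g}_n^2+\mu_nJ_2^2(g),\notag\\
\hat\theta=(\hat\eta_n^\pi,\hat Q)&\in\operatorname*{argmin}_{\theta\in\Theta}\ \norm{\hat g_\theta}_n^2+\lambda_nJ_1^2(Q).\label{outer}
\end{align}
As in LKM, these minimizers are taken to exist. The first two are characterized by the normal equations
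\begin{align}
\ip{\delta_\theta-g_\theta}h&=0&&\text{for all }h\in\G,\label{pop}\\
\ip{\delta_\theta-\hat g_\theta}h_n&=\mu_nJ_2(\hat g_\theta,h)&&\text{for all }h\in\G.\label{emp}
\end{align}
Any two solutions of (\ref{emp}) agree at the data points, as one sees by taking $h$ to be their difference.

One point in LKM's formulation needs comment. They take $\Q$ to be a vector space, give both classes inner products, and implement the method with reproducing kernel Hilbert spaces. They also list uniform bounds on the two classes, which they describe as removable conveniences. No nonzero vector space is uniformly bounded, so we keep the linear structure and do not assume these bounds. Supplement D shows that the opposite choice, imposing the bounds as constraints, would make the theorem false.

\section{Theoretical Results}

We first give a convergence rate and then the asymptotic distribution. Write $\tilde Q^\pi=Q^\pi-Q^\pi(x^*)$ and $\theta_0=(\eta^\pi,\tilde Q^\pi)$.

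\begin{assumption}\label{model}
The reward is bounded, (\ref{bellman}) holds and $\tilde Q^\pi\in\Q$. The state-action chain under $\pi$ has a stationary distribution, $d^\pi$, with a density $\omega=d^\pi/\bar d_T$ satisfying $\norm\omega<\infty$.
\end{assumption}

The condition on $\omega$ is what makes LKM's direction function, $e^\pi$, well defined. The rest is contained in their Assumptions 1--3. By stationarity,
\begin{equation}\label{riesz}
\ip\omega{D\theta}=\int(\eta+Q-\cP Q)\,d^\pi(dx)=\eta\qquad\text{for all }\theta=(\eta,Q)\in\Theta.
\end{equation}

\begin{assumption}\label{projection}
There are constants $\kappa>0$, $C_1$ and $C_2$ such that, for all $\theta=(\eta,Q)\in\Theta$,
\[
\norm{g_\theta}\ge\kappa\norm{\bar\delta_\theta},\qquad J_2(g_\theta)\le C_1+C_2\{|\eta|+J_1(Q)\}.
\]
\end{assumption}

The first inequality is LKM's Assumption 4(iii), because $\bar\delta_\theta$ and its projection are linear in $\theta-\theta_0$. The second is their Assumption 5(i), weakened by the term $|\eta|$. The Bellman error is not required to belong to $\G$. Next define
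\[
\norm Q_\Q^2=\norm{Q-\cP Q}^2+J_1^2(Q),\qquad \norm g_\G^2=\norm g^2+J_2^2(g),\qquad \norm\theta_\Theta^2=\eta^2+\norm Q_\Q^2.
\]

\begin{assumption}\label{entropy}
For some $\alpha\in(0,1)$ and $C<\infty$, the covering numbers of $B=\{Q\in\Q:\norm Q_\Q\le1\}$ and of $B=\{g\in\G:\norm g_\G\le1\}$ satisfy
\begin{equation}\label{cover}
\log\mathcal N(\epsilon,B,\norm\cdot_\infty)\le C\epsilon^{-2\alpha}\qquad\text{for all }\epsilon>0.
\end{equation}
\end{assumption}

These sets lie inside $\{J_1\le1\}$ and $\{J_2\le1\}$, so Assumption \ref{entropy} follows from the case $M=1$ of LKM's Assumption 5(ii). Using the smaller sets also leaves room for penalties with a null space. Both sets are uniformly bounded by (\ref{cover}). Hence $\norm Q_\infty\lesssim\norm Q_\Q$ and $\norm g_\infty\lesssim\norm g_\G$, and the three quantities just defined are inner product norms. Throughout, $\lesssim$ hides constants that depend only on the model and the function classes.

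\begin{theorem}[Global Convergence Rate]\label{rate}
Let Assumptions \ref{model}--\ref{entropy} hold. Suppose that $\lambda_n\to0$ and $\tau^{-1}n^{-1/(1+\alpha)}\le\mu_n\le\tau\lambda_n$ for some $\tau>0$. Write $\Delta=(c,F)=\hat\theta-\theta_0$ and $\hat g=\hat g_{\hat\theta}$. Then
\[
|c|+\norm{F-\cP F}+\norm{\hat g}_n=O_P(\lambda_n^{1/2}),\qquad J_1(\hat Q)+J_2(\hat g)=O_P(1).
\]
\end{theorem}

In our notation, LKM's direction function is $e^\pi=\omega/\norm\omega^2$.

\begin{assumption}\label{direction}
The function $e^\pi$ belongs to $\G$, and some $q\in\Q$ satisfies $q-\cP q=1-e^\pi$, $\bar d_T$-almost everywhere.
\end{assumption}

This is LKM's Assumption 6, with $q$ their shifted function $\tilde q^\pi$. It implies that $\omega$ is bounded. We can now state their main theorem, without their Assumption 7.

\begin{theorem}[Asymptotic Distribution]\label{normal}
Let the conditions of Theorem \ref{rate} and Assumption \ref{direction} hold, and let $\lambda_n=o(n^{-1/2})$. Then
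\begin{equation}\label{linear}
\hat\eta_n^\pi-\eta^\pi=\frac1n\sum_{i=1}^n\phi_i^\pi+O_P\big(\lambda_n+n^{-1/2}\lambda_n^{(1-\alpha)/4}\big),
\end{equation}
where $\phi_i^\pi$ is the value on the $i$th trajectory of
\[
\phi^\pi=\frac1T\sum_{t=1}^T\frac{d^\pi(X_t)}{\bar d_T(X_t)}\big\{R_{t+1}+Q^\pi(S_{t+1},\pi)-\eta^\pi-Q^\pi(X_t)\big\}.
\]
Consequently $\sqrt n(\hat\eta_n^\pi-\eta^\pi)\Rightarrow N(0,\sigma^2)$, with $\sigma^2=\operatorname{Var}(\phi^\pi)$.
\end{theorem}

The omitted assumption requires $\cP^t$ to converge geometrically to stationarity. It fails for a finite, irreducible, periodic chain. Theorem \ref{normal} covers such a chain when $\bar d_T$ is positive and the function classes are saturated. The expansion (\ref{linear}) and the multivariate central limit theorem also give LKM's result for comparing policies.

\begin{corollary}[Multiple Policies]
If the conditions of Theorem \ref{normal} hold for each of $\pi_1,\dots,\pi_K$, then $\{\sqrt n(\hat\eta_n^{\pi_j}-\eta^{\pi_j})\}_{j=1}^K$ has a centered normal limit with covariances $\EE(\phi^{\pi_i}\phi^{\pi_j})$.
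\end{corollary}

\section{Discussion}

A limit theorem needs its error terms to be bounded only in probability, and for quadratic problems second moments supply such bounds. This is the main saving in our proof. Accordingly, our Theorem \ref{rate} does not include the explicit $\log(1/\delta)$ tail bound of LKM's Theorem 1, which is not needed for their main result. We have also kept $T$ fixed, as they do. Inference from a few long trajectories would require a replacement for (\ref{variance}).

\section*{Supplement A: A Second-Moment Bound}

Let $u\mapsto f_u$ be a linear map from an inner product space, $U$, to bounded measurable functions of $z$. Call the map \emph{regular} if $\{f_u:\norm u_U\le1\}$ satisfies (\ref{cover}) for some $C$. By Assumption \ref{entropy}, the identity map on $\G$ is regular. Since $\norm{D\theta}_\infty\le|\eta|+2\norm Q_\infty$, so is $\theta\mapsto fD\theta$ on $\Theta$, for any fixed bounded $f$. So is $a\mapsto af$ on $\R$.

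\begin{lemma}\label{bilinear}
Let $(f_u)_{u\in U}$ and $(h_v)_{v\in V}$ be regular. For each $n$ and $\rho>0$, there is a random variable $W$ with $\EE W^2\lesssim n^{-1}\rho^{-\alpha}$ such that
\[
|\nu_n(f_uh_v)|\le W\,\norm u_U\,\big(\norm{h_v}^2+\rho\norm v_V^2\big)^{1/2}\qquad\text{for all }u\in U,\ v\in V.
\]
\end{lemma}

\begin{proof}
Let $W$ be the smallest such factor. Both families are separable in $\norm\cdot_\infty$, so $W$ is a supremum over a fixed countable set of pairs $(u,v)$. By monotone convergence, it suffices to treat finite-dimensional $U$ and $V$, with a constant free of the dimensions.

Take an orthonormal basis $(u_j)$ of $U$, and an orthonormal basis $(v_k)$ of $V$ that diagonalizes the quadratic form $\norm{h_v}^2$. Write $f_j=f_{u_j}$, $h_k=h_{v_k}$ and $\gamma_k=\norm{h_k}^2$, ordered so that $\gamma_1\ge\gamma_2\ge\cdots$. Note that $\sum_jf_j(z)^2=\sup_{\norm u_U\le1}f_u(z)^2\lesssim1$, uniformly in $z$. Expanding $u$ and $v$ in these bases, we obtain from the Cauchy--Schwarz inequality and (\ref{variance}) that
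\[
\EE W^2\le\sum_{j,k}\frac{\EE\{\nu_n(f_jh_k)\}^2}{\gamma_k+\rho}\le\frac1n\sum_k\frac{\PP\big(h_k^2\sum_jf_j^2\big)}{\gamma_k+\rho}\lesssim\frac1n\sum_k\frac{\gamma_k}{\gamma_k+\rho}.
\]
If $\gamma_k>0$, the set $\{h_v:\norm v_V\le1\}$ contains a $k$-dimensional ball of radius $\gamma_k^{1/2}$ in the norm $\norm\cdot$. By comparison of volumes, covering it takes at least $2^k$ balls of half that radius. Since $\norm\cdot\le\norm\cdot_\infty$, (\ref{cover}) gives $k\log2\le C(4/\gamma_k)^\alpha$, that is, $\gamma_k\lesssim k^{-1/\alpha}$. Therefore
\[
\sum_k\frac{\gamma_k}{\gamma_k+\rho}\lesssim\int_0^\infty\min(1,\rho^{-1}x^{-1/\alpha})\,dx=\frac{\rho^{-\alpha}}{1-\alpha}.\qedhere
\]
\end{proof}

\section*{Supplement B: Proof of Theorem \ref{rate}}

From now on write $\mu=\mu_n$ and $\lambda=\lambda_n$, and take $n$ large enough that $\mu\le1$. For $h\in\G$, put
\[
N(h)^2=\norm h^2+\mu J_2^2(h),\qquad N_n(h)^2=\norm h_n^2+\mu J_2^2(h).
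\]
Assumption \ref{projection} and the bound $\norm{g_\theta}\le\norm{\bar\delta_\theta}$ give
\begin{equation}\label{size}
\norm{g_\theta}_\G\lesssim1+\norm\theta_\Theta.
\end{equation}

\begin{lemma}\label{ridge}
There are $L_n=O_P(1)$ such that, with probability tending to one, for all $h\in\G$ and $\theta\in\Theta$,
\[
N(h)\le L_nN_n(h),\qquad N_n(\hat g_\theta-g_\theta)\le L_n\sqrt\mu\,(1+\norm\theta_\Theta).
\]
\end{lemma}

\begin{proof}
The lower bound on $\mu$ says that $n^{-1}\mu^{-\alpha}\le\tau^{1+\alpha}\mu$. Also $\norm h^2+\mu\norm h_\G^2\le2N(h)^2$. Apply Lemma \ref{bilinear} with $\rho=\mu$ and $V=\G$, the first map being $g\mapsto g$, $\theta\mapsto D\theta$ and $a\mapsto aR$ in turn. This gives $W_n=O_P(1)$ such that, for all $g,h\in\G$ and $\theta\in\Theta$,
\begin{equation}\label{two}
|\nu_n(gh)|\le W_n\sqrt\mu\,\norm g_\G N(h),\qquad |\nu_n(\delta_\theta h)|\le W_n\sqrt\mu\,(1+\norm\theta_\Theta)N(h).
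\end{equation}
Take $g=h$ and use $\sqrt\mu\norm h_\G\le\sqrt\mu N(h)+N_n(h)$ to get
\[
N(h)^2=N_n(h)^2-\nu_n(h^2)\le N_n(h)^2+W_n\sqrt\mu\,N(h)^2+W_nN_n(h)N(h).
\]
On the event $W_n\sqrt\mu\le1/2$, whose probability tends to one, this implies $N(h)\le2(1+W_n)N_n(h)$.

Now let $h=\hat g_\theta-g_\theta$. The normal equations (\ref{pop}) and (\ref{emp}), followed by (\ref{size}) and (\ref{two}), give
\[
N_n(h)^2=\nu_n\{(\delta_\theta-g_\theta)h\}-\mu J_2(g_\theta,h)\lesssim(1+W_n)\sqrt\mu\,(1+\norm\theta_\Theta)N(h).
\]
The second claim now follows from the first.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rate}]
By (\ref{bellman}), $g_{\theta_0}=0$ almost everywhere, so Lemma \ref{ridge} gives $\norm{\hat g_{\theta_0}}_n^2=O_P(\mu)=O_P(\lambda)$. Comparing $\hat\theta$ with $\theta_0$ in (\ref{outer}) yields
\[
\norm{\hat g}_n^2+\lambda J_1^2(\hat Q)=O_P(\lambda).
\]
Let $b=\norm{\bar\delta_{\hat\theta}}=\norm{c+F-\cP F}$. By (\ref{riesz}), $|c|\le\norm\omega\,b$. Hence $|c|+\norm{F-\cP F}\lesssim b$ and $\norm{\hat\theta}_\Theta\lesssim b+O_P(1)$. Assumption \ref{projection}, Lemma \ref{ridge} and (\ref{size}) now give, with probability tending to one,
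\[
\kappa b\le N(g_{\hat\theta})\le L_n\big\{\norm{\hat g}_n+\norm{\hat g-g_{\hat\theta}}_n+\sqrt\mu\,J_2(g_{\hat\theta})\big\}\le O_P(\sqrt\lambda)\,(1+b).
\]
Since $\lambda\to0$, it follows that $b=O_P(\sqrt\lambda)$ and $\norm{\hat\theta}_\Theta=O_P(1)$. Finally, $J_2(\hat g)\le J_2(g_{\hat\theta})+\mu^{-1/2}N_n(\hat g-g_{\hat\theta})=O_P(1)$.
\end{proof}

\section*{Supplement C: Proof of Theorem \ref{normal}}

\paragraph{Step 1: The estimating equation.}
Let $v=(-1,q)\in\Theta$ and $\hat e=\hat g_{\theta_0+v}-\hat g_{\theta_0}$. By Assumption \ref{direction}, $\bar\delta_{\theta_0+v}=e^\pi\in\G$, and so $g_{\theta_0+v}=e^\pi$, almost everywhere. Lemma \ref{ridge} at $\theta_0+v$ and at $\theta_0$ gives $\norm{\hat e-e^\pi}_n=O_P(\sqrt\mu)$.

By linearity, $\hat g+r\hat e$ solves (\ref{emp}) at $\theta=\hat\theta+rv$ for every $r\in\R$. Thus, by (\ref{outer}), $r=0$ minimizes $\norm{\hat g+r\hat e}_n^2+\lambda J_1^2(\hat Q+rq)$, which means that
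\[
\ip{\hat g}{\hat e}_n+\lambda J_1(\hat Q,q)=0.
\]
Combining this with (\ref{emp}) at $\theta=\hat\theta$ and $h=e^\pi$, we get
\[
\ip{\delta_{\hat\theta}}{e^\pi}_n=\ip{\hat g}{e^\pi-\hat e}_n-\lambda J_1(\hat Q,q)+\mu J_2(\hat g,e^\pi).
\]
Each term on the right is $O_P(\lambda)$, by the Cauchy--Schwarz inequality and Theorem \ref{rate}. Multiply by $\norm\omega^2$, substitute $\delta_{\hat\theta}=\delta_{\theta_0}-D\Delta$, and use $\PP(\omega D\Delta)=c$ from (\ref{riesz}). The result is
\begin{equation}\label{expansion}
\hat\eta_n^\pi-\eta^\pi=c=\PP_n(\omega\delta_{\theta_0})-\nu_n(\omega D\Delta)+O_P(\lambda).
\end{equation}

\paragraph{Step 2: The remainder.}
Hold $\Delta=(c,F)$ fixed. Let $\EE_*$ denote expectation over one stationary step of the target chain, from $X\sim d^\pi$ to $X'=(S',A')$. Then $D\Delta(X,S')$ is the conditional mean of $c+F(X)-F(X')$ given $(X,S')$. Since $X$ and $X'$ have the same law, Jensen's inequality gives
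\[
\PP\{\omega(D\Delta)^2\}=\EE_*(D\Delta)^2\le\EE_*\{c+F(X)-F(X')\}^2=c^2+2\ip{\omega F}{F-\cP F}.
\]
By Theorem \ref{rate}, $\norm F_\infty\lesssim\norm\Delta_\Theta=O_P(1)$, and the right side is $O_P(\sqrt\lambda)$. As $\omega$ is bounded, $\norm{\omega D\Delta}^2=O_P(\sqrt\lambda)$. Apply Lemma \ref{bilinear} to the constant functions and the map $\theta\mapsto\omega D\theta$, with $\rho=\sqrt\lambda$:
\[
|\nu_n(\omega D\Delta)|\le O_P(n^{-1/2}\rho^{-\alpha/2})\big(\norm{\omega D\Delta}^2+\rho\norm\Delta_\Theta^2\big)^{1/2}=O_P\big(n^{-1/2}\lambda^{(1-\alpha)/4}\big).
\]

\paragraph{Step 3: The limit.}
Adding a constant to $Q$ does not change $D\theta$, so $\PP_n(\omega\delta_{\theta_0})=n^{-1}\sum_i\phi_i^\pi$. With (\ref{expansion}) and Step 2, this proves (\ref{linear}). The remainder there is $o_P(n^{-1/2})$, because $\lambda=o(n^{-1/2})$ and $\alpha<1$. The $\phi_i^\pi$ are i.i.d.\ and bounded, and they have mean zero by (\ref{bellman}). The central limit theorem completes the proof.\qed

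\section*{Supplement D: The Uniform Bounds}

This supplement explains the convention of Section 4 and is not part of the proof. Suppose that LKM's bounds, $\norm Q_\infty\le Q_{\max}$ and $\norm g_\infty\le G_{\max}$, are imposed as constraints. When both hold strictly at the solution, convexity shows that the solution also solves (\ref{outer}). When they can bind, normality can fail.

Take $T=1$, independent uniform states in $\{-1,1\}$, an independent uniform action in $\{0,1\}$, and $R_2=A_1+S_2$. Let $\pi$ always choose action 1, and let the reference action be 0. Then $\eta^\pi=1$, $\tilde Q^\pi(s,a)=e^\pi(s,a)=a$ and $q(s,a)=-a$. Let $\Q=\{\beta a:|\beta|\le1\}$, let $\G$ consist of the functions of $a$ bounded by 6, and use Euclidean penalties. These classes are finite-dimensional and contain the required functions. Moreover, $\kappa=1$ and the target chain mixes in one step.

Let $Y_a$ be the sample mean of $S_2$ among trajectories with $A_1=a$. The penalties are negligible at scale $n^{-1/2}$. Without them, the unconstrained solution is $\eta=1+Y_1$, $\beta=1+Y_1-Y_0$. If $Y_1>Y_0$, the constraint sets $\beta=1$ and the two groups are pooled. Therefore
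\[
\hat\eta_n^\pi-1=\min\{Y_1,(Y_0+Y_1)/2\}+o_P(n^{-1/2}),
\]
and the limit law of $\sqrt n(\hat\eta_n^\pi-1)$ has a strictly negative mean.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Antos, A., Szepesv\'ari, C. and Munos, R. (2008), `Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path', \emph{Machine Learning} 71, 89--129.

Caponnetto, A. and De Vito, E. (2007), `Optimal rates for the regularized least-squares algorithm', \emph{Foundations of Computational Mathematics} 7, 331--368.

Carl, B. and Stephani, I. (1990), \emph{Entropy, Compactness and the Approximation of Operators}, Cambridge University Press.

Farahmand, A.-m., Ghavamzadeh, M., Szepesv\'ari, C. and Mannor, S. (2016), `Regularized policy iteration with nonparametric function spaces', \emph{Journal of Machine Learning Research} 17.

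Liao, P., Klasnja, P. and Murphy, S. (2021), `Off-policy estimation of long-term average outcomes with applications to mobile health', \emph{Journal of the American Statistical Association} 116, 382--391. arXiv:1912.13088.

Liao, P., Qi, Z., Wan, R., Klasnja, P. and Murphy, S. (2022), `Batch policy learning in average reward Markov decision processes', \emph{Annals of Statistics} 50. arXiv:2007.11771.

Lin, S.-B., Guo, X. and Zhou, D.-X. (2017), `Distributed learning with regularized least squares', \emph{Journal of Machine Learning Research} 18.

Liu, R. and Olshevsky, A. (2021), `Temporal difference learning as gradient splitting', \emph{International Conference on Machine Learning}. arXiv:2010.14657.

Mehrabi, M. and Wager, S. (2024), `Off-policy evaluation in Markov decision processes under weak distributional overlap', arXiv:2402.08201.

Ollivier, Y. (2018), `Approximate temporal difference learning is a gradient descent for reversible policies', arXiv:1805.00869.

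van de Geer, S. (2000), \emph{Empirical Processes in M-Estimation}, Cambridge University Press.

Zhang, T. (2002), `Effective dimension and generalization of kernel learning', \emph{Advances in Neural Information Processing Systems} 15.

\endgroup
\end{document}
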